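\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{\bf Theorem}
\newenvironment{remark}{\par\smallskip\noindent{\bf Remark.~}}{\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Counting Proof of Che's Approximate Formula for LRU Caches
under Shot Noise Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimensioning a cache calls for a formula that links its size to its hit
probability. For a Least Recently Used (LRU) cache fed by the Shot Noise
Model, Traverso et al.\ gave such a formula under Che's approximation.
We prove their theorem by a short counting argument, under the same
approximation, for any popularity profile and any request volume with
finite positive mean. A content with $N$ requests is absent from the
cache when all $N$ of them avoid a time window, and one of these requests
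is a miss when the other $N-1$ avoid it. Both equations of the theorem
follow, with no Palm calculus and no lack-of-anticipation property.
Existence and uniqueness of the eviction time come from one inequality
on a union of intervals. Still under Che's approximation, the argument
also covers several content classes and non-Poisson request counts.
\end{abstract}

\section{Introduction}

Content delivery networks serve catalogues that keep changing: a video
is published, draws requests for a while, and is then forgotten. The
Shot Noise Model (SNM) describes this life cycle with a publication
rate, a request volume and a popularity profile. The main theorem of
Traverso et al.~\cite[Theorem~1]{traverso}, whose formulas already
appear in~\cite{ahmed}, turns these three inputs into a prediction of
the LRU hit probability.

The theorem is stated under Che's approximation~\cite{che}, which
replaces the random eviction time by a constant. The version in use has
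one constant for the whole cache, chosen to make the mean occupancy equal
to the cache size. It is the version of Fricker et al.~\cite{fricker},
and is close to that of Fagin~\cite{fagin}; see~\cite{che26} for the
history. We take the approximation as a hypothesis, as the theorem does,
and ask how little is needed to derive the formulas from it.

\subsection{The case for a simpler proof}

The delicate point is that an arriving request gives a biased view of
the cache, since it tends to concern a content that is popular at that
moment. The derivations known to us handle this in three
ways.\footnote{Theorem and equation numbers of cited papers refer to
their arXiv versions.}

Traverso et al.\ observe the cache at a time $t$ and invoke the
lack-of-anticipation property to equate, for each content, the hit
probability with the probability of being cached. They then weight
contents by their request rates, average over publication times in
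$[0,t)$, and let $t\to\infty$. Uniqueness of the eviction time is
asserted without an argument.

Leonardi and Torrisi~\cite{leonardi} condition on the presence of a
request at time $t$. They obtain the same equality from the
Slivnyak--Mecke theorem, and conclude by a truncation and a limit (their
(3.29)--(3.30)). They bound the slope of the mean occupancy by
differentiating under the integral sign (their Example~1).

Olmos, Graham and Simonian~\cite{olmos18} tag a content by Palm theory
and count its misses. This takes a formula for the gaps between
consecutive points of an inhomogeneous Poisson process, followed by an
integration by parts (their Theorem~3 and Proposition~4). Their
Proposition~5 gives the slope of the mean occupancy. Earlier, Olmos et
al.~\cite{olmos14} had conditioned on the number of requests of a
content. They too worked with consecutive gaps, and evaluated the result
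for a rectangular profile.

The papers~\cite{leonardi,olmos18} also study the error of Che's
approximation, which we do not address. When that part is set aside, the
shortest route we can extract from this literature has three
ingredients: Campbell's formula to sum over contents, a theorem on what
an arriving request sees, and a study of the occupancy integral as a
function of the eviction time.

\subsection{Paper contributions}

We keep only the first ingredient. The idea is to fix the number of
requests of a content and to leave them \emph{unsorted}. They are then
independent draws, so the position of one says nothing about the others
and there is no bias to correct.

{\bf (C1)} We obtain both equations of the theorem from the probability
that independent draws avoid a window (Sec.~\ref{sec:main} and
Appendix~\ref{app:proof}).
{\bf (C2)} We prove that the eviction time exists and is unique without
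looking at the integral that defines it (Appendix~\ref{app:proof}).
{\bf (C3)} We show that, under Che's approximation, the same proof
handles several classes, any request count with finite positive mean,
and any publication process of constant mean rate that is independent of
the contents' request patterns (Sec.~\ref{sec:multi}).

The tools are classical. Counting per content and conditioning on the
number of requests are taken from~\cite{olmos14,olmos18}, the closest
earlier work; \cite{olmos18} also notes the role of Little's law.
Removing one point from an independent sample is the device behind the
textbook proof of the Mecke equation~\cite[Ch.~4]{last}, although we do
not need that equation. The inequality behind (C2) is a crude form of
the observation of Denning and Schwartz~\cite{denning} that the slope of
the working-set size is the miss rate. Our contribution is the short
proof that results from combining them.

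\section{Shot noise traffic and cache model}\label{sec:model}

\subsection{Traffic model}

Contents are published at the points $\tau_m$ of a Poisson process of
rate $\gamma>0$ on $\mathbb{R}$. Their volumes $V_m$ are i.i.d.\ copies
of a variable $V\ge 0$ with $0<\E[V]<\infty$, independent of the
publication times. The popularity profile $\lambda$ is any probability
density that vanishes on $(-\infty,0)$. Given the publication times and
volumes, contents are requested according to independent Poisson
processes, with rate $V_m\lambda(t-\tau_m)$ for content $m$. The
\emph{age} of that content at time $t$ is $t-\tau_m$. For $x\le0$ we
write
\[
 \phi_V(x)=\E[e^{xV}],\qquad \phi_V'(x)=\E[Ve^{xV}].
\]

We generate the requests of a content in the usual way. Given $V$, draw
a Poisson number $N$ of mean $V$, and place the requests at ages
$X_1,\dots,X_N$, where the $X_i$ are i.i.d.\ with density $\lambda$ and
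independent of $(V,N)$.\footnote{This is the standard construction of a
Poisson process~\cite[Ch.~3]{last}. To check it, take disjoint sets of
$\lambda$-masses $p_j$. Given $V$, their request counts have joint
generating function
$\E[(1-\sum_j p_j(1-z_j))^N\mid V]=\prod_j e^{-Vp_j(1-z_j)}$, so they
are independent Poisson variables of means $Vp_j$.}
Then $\E[N]=\E[V]$. For $0\le a\le1$, summing the exponential series
given $V$ yields
\begin{equation}\label{eq:series}
\begin{aligned}
 \E[(1-a)^N]&=\E[e^{-aV}]=\phi_V(-a),\\
 \E[N(1-a)^{N-1}]&=\E[Ve^{-aV}]=\phi_V'(-a).
\end{aligned}
\end{equation}
Throughout, $0^0=1$, and $Nz^{N-1}=0$ when $N=0$.

\subsection{Che's approximation}\label{sec:che}

As used in~\cite{traverso}, the approximation consists of two rules:
i)~for a constant $T$, a content is in the cache at time $t$ if and only
if it was requested in $[t-T,t)$;
ii)~for a cache of size $C$, the constant takes a value $T_C$ for which
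the mean number of cached contents is $C$.
The hit probability $p_{\mathrm{hit}}$ is the mean number of hits per
unit time divided by the mean number of requests per unit time.

\section{Analysis of LRU by counting}

\subsection{Main result for a single class}\label{sec:main}

\begin{theorem}[Traverso et al.]\label{th:main}
Let an LRU cache of size $C>0$ receive the SNM traffic of
Sec.~\ref{sec:model}, with $0<\E[V]<\infty$. The equation
\begin{equation}\label{eq:size}
 C=\gamma\int_0^\infty\!\Big[1-\phi_V\Big(-\!\int_0^{T_C}\!
 \lambda(\tau-\theta)\dd\theta\Big)\Big]\dd\tau
\end{equation}
has exactly one solution $T_C>0$. Under Che's approximation this
solution is the eviction time, and
\begin{equation}\label{eq:hit}
 p_{\mathrm{hit}}=1-\int_0^\infty\!\lambda(\tau)\,
 \frac{\phi_V'\big(-\int_0^{T_C}\lambda(\tau-\theta)\dd\theta\big)}
      {\E[V]}\dd\tau .
\end{equation}
\end{theorem}
\begin{IEEEproof}
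See Appendix~\ref{app:proof}.
\end{IEEEproof}

\begin{remark}
The proof shows why $\phi_V$ appears in \eqref{eq:size} and its
derivative in \eqref{eq:hit}. Let $z$ be the probability that one
request avoids a window. Absence from the cache involves all $N$
requests and gives $z^N$. A miss singles out one of the $N$ requests,
involves the other $N-1$, and gives $Nz^{N-1}$.
\end{remark}

\subsection{Systems started at time zero}

We have placed the system in steady state, whereas the proof
in~\cite{traverso} starts publications at time $0$ and lets
$t\to\infty$. The two conventions agree. Step~1 of the proof shows that
a content is cached at age $\tau$ with probability
$1-\phi_V(-a(\tau))$, where $a(\tau)=\int_0^T\lambda(\tau-\theta)
\dd\theta$, and that its misses have mean density
$\lambda(\tau)\phi_V'(-a(\tau))$ over age. Its requests have mean
density $\E[V]\lambda(\tau)$. When publications start at $0$, the ages
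present at time $t$ are those in $[0,t]$. The mean occupancy, miss rate
and request rate at time $t$ are therefore $\gamma$ times the integrals
of these three functions over $[0,t]$. They increase to the steady-state
values as $t\to\infty$.

\subsection{Extension to several classes and general counts}
\label{sec:multi}

The Poisson law of $N$ enters the proof only through \eqref{eq:series},
and the publication process only through its mean rate. Consider then
any publication process with mean measure $\gamma\dd s$ on $\mathbb{R}$.
Give the contents i.i.d.\ request patterns, independent of that process,
as follows. A content has a class $W\in\{1,\dots,K\}$, with
$\Pr\{W=k\}=\pi_k>0$, and a number $N$ of requests, with
$0<\E[N]<\infty$. Given $(W,N)$, its request ages are i.i.d.\ with a
density $\lambda_W$ that vanishes on $(-\infty,0)$. Put
$G_k(z)=\E[z^N\mid W=k]$ and $G_k'(z)=\E[Nz^{N-1}\mid W=k]$.

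\begin{theorem}\label{th:multi}
For this traffic and any $C>0$, under Che's approximation,
\begin{equation}\label{eq:multihit}
 p_{\mathrm{hit}}=1-\sum_{k=1}^K\frac{\pi_k}{\E[N]}
 \int_0^\infty\!\lambda_k(\tau)\,G_k'\big(1-a_k(\tau)\big)\dd\tau ,
\end{equation}
where $a_k(\tau)=\int_0^{T_C}\lambda_k(\tau-\theta)\dd\theta$ and $T_C$
is the unique positive solution of
\begin{equation}\label{eq:multisize}
 C=\gamma\sum_{k=1}^K\pi_k\int_0^\infty
 \big[1-G_k\big(1-a_k(\tau)\big)\big]\dd\tau .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given $(W,N)$, the identities \eqref{eq:count} hold with $\lambda_W$ in
place of $\lambda$. Average them over $(W,N)$. Steps~2 and~3 of
Appendix~\ref{app:proof} apply unchanged, with request rate
$\gamma\E[N]$.
\end{IEEEproof}

\begin{remark}
The multi-class SNM, with volume $V_{(k)}$ in class $k$, is the case
$G_k(z)=\phi_{V_{(k)}}(z-1)$. Then \eqref{eq:multihit} averages the hit
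probabilities of the classes with their shares of requests,
$\pi_k\E[V_{(k)}]/\E[N]$, as weights. Theorem~2 of~\cite{traverso}, in
the version of January 2015, uses the weights $\pi_k$. The two agree
when all classes have the same mean volume, but in general only
\eqref{eq:multihit} is the ratio of hit rate to request rate. For
example, take two equally likely classes with constant volumes $v=1$ and
$v=100$. As $C\to\infty$ only first requests miss, so the hit
probability of a class tends to $1-(1-e^{-v})/v$. Weighting by requests
gives about $0.98$, and weighting by $\pi_k$ about $0.68$.
\end{remark}

\section{Conclusions}

Under Che's approximation, the performance of LRU with SNM traffic is
governed by two quantities attached to one content: its time in the
cache and its number of misses. We found that:
i)~their means can be read off directly once the requests are treated as
an unsorted independent sample;
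ii)~the eviction time is well defined because a union of intervals grows
at a controlled rate;
iii)~the argument does not depend on the Poisson assumptions of the
model. For the accuracy of the approximation under the SNM we refer
to~\cite{leonardi,olmos18}. We make no claim about its accuracy for the
wider traffic of Sec.~\ref{sec:multi}.

\appendices
\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

\begin{IEEEproof}
Fix $T\ge0$ and apply rule~i) of Sec.~\ref{sec:che}. A content is cached
exactly at the ages in
\[
 U=\bigcup_{i=1}^N\,(X_i,X_i+T].
\]
Let $S=S(T)$ be the length of $U$, and let $M$ be the number of requests
for this content that miss. All integrands below are nonnegative, so
sums, integrals and expectations can be exchanged.

\smallskip
\emph{Step 1: one content.}
Each $X_i$ falls in the window $[\tau-T,\tau)$ with probability
\[
 a(\tau)=\int_0^T\lambda(\tau-\theta)\dd\theta .
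\]
The content is absent at age $\tau$ if and only if all $N$ requests
avoid this window. Request $i$, whose age $\tau$ has density $\lambda$,
misses if and only if the other $N-1$ avoid it. By independence,
\begin{equation}\label{eq:count}
\begin{aligned}
 \E[S\mid N]&=\int_0^\infty\big[1-(1-a(\tau))^N\big]\dd\tau,\\
 \E[M\mid N]&=\int_0^\infty\lambda(\tau)\,N(1-a(\tau))^{N-1}\dd\tau .
\end{aligned}
\end{equation}
Averaging over $N$ with \eqref{eq:series} gives
\begin{equation}\label{eq:means}
\begin{aligned}
 \E[S]&=\int_0^\infty\big[1-\phi_V(-a(\tau))\big]\dd\tau,\\
 \E[M]&=\int_0^\infty\lambda(\tau)\,\phi_V'(-a(\tau))\dd\tau .
\end{aligned}
\end{equation}

\emph{Step 2: all contents.}
Publications have mean measure $\gamma\dd s$ and are independent of the
request ages. The mean of a sum over contents is thus $\gamma$ times the
mean contribution of one content, integrated over its publication time
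$s$ (Campbell's formula). A content is cached at a given time $t$ when
$s\in t-U$, a set of length $S$. Its request $i$ falls in a given unit
interval $I$ when $s\in I-X_i$, a set of length $1$, and whether it
misses does not depend on $s$. Hence the mean occupancy is
$\gamma\E[S]$, the miss rate is $\gamma\E[M]$, and the request rate is
$\gamma\E[N]=\gamma\E[V]$. Rule~ii) and the definition of
$p_{\mathrm{hit}}$ now read
\[
 C=\gamma\E[S],\qquad p_{\mathrm{hit}}=1-\frac{\E[M]}{\E[V]},
\]
with $T=T_C$. By \eqref{eq:means}, these are \eqref{eq:size} and
\eqref{eq:hit}.

\smallskip
\emph{Step 3: the eviction time.}
Increase $T$ by $h>0$. Each of the $N$ intervals adds at most $h$ to the
length of $U$, and the rightmost one, if there is one, adds exactly $h$.
Therefore
\[
 h\,\Ind_{\{N\ge1\}}\;\le\;S(T+h)-S(T)\;\le\;hN .
\]
Take expectations. Since $S(0)=0$, $\Pr\{N\ge1\}>0$ and $\E[N]<\infty$,
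the function $T\mapsto\gamma\E[S(T)]$ starts at $0$ and is finite,
continuous, strictly increasing and unbounded. It takes the value $C$
exactly once.
\end{IEEEproof}

\end{document}
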